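\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bv}[1]{\boldsymbol{#1}}

\title{Extremal $t$ processes: Cryptographic barriers to likelihood evaluation and conditional simulation on typical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood and the conditional distributions of the extremal $t$ process involve a sum over all partitions of the observation sites. We show that no general algorithm can overcome this difficulty, even when the parameters are known and the data are drawn from the model itself. The result assumes the hardness of learning with errors, the standard assumption of lattice cryptography. We construct random configurations of $d$ sites at which, with probability tending to one, any polynomial-time algorithm misses the log-likelihood by more than a fixed power of $d$. Any polynomial-time conditional sampler has total variation error tending to one. This holds for every rational degree of freedom and for Brown--Resnick processes. It applies to one explicit stationary correlation function on the line, and to the usual smooth isotropic correlation functions when the dimension of the index space grows. The correlation matrices have polynomial condition number.
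\end{abstract}

\section{Introduction}

Opitz (2013) gave a spectral representation of the extremal $t$ process, one of the main models for spatial extremes (Davison et al., 2012). The representation made the process accessible to simulation, and he pointed to conditional simulation as a next step. Unconditional simulation at $d$ sites can now be done exactly in expected polynomial time (Dombry et al., 2016). Conditional simulation requires a draw of the \emph{hitting scenario}, the partition that records which observations come from the same spectral function. Dombry et al.\ (2013) use a Gibbs sampler for this step. The likelihood is a sum over the same partitions, and its direct evaluation is limited to about a dozen sites (Castruccio et al., 2016). Bayesian data augmentation (Dombry et al., 2017), stochastic EM (Huser et al., 2019) and variational methods (Andersson and Engberg, 2022) have been developed to go further.

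A sum with many terms need not be hard to approximate. Even a proof of hardness for some data values would leave the statistical question open, because the model might almost never produce those values. Max-linear models illustrate the point. Wang and Stoev (2011) observed that their hitting scenarios lead to the NP-hard set covering problem. They then showed that the problem simplifies with probability one under the model, and obtained an efficient exact sampler. One may hope that the Gaussian randomness in the extremal $t$ process has a similar effect.

We prove that it does not, provided that learning with errors (LWE; Regev, 2009) is hard. For suitable sites, every polynomial-time algorithm fails on all but a vanishing fraction of the data sets generated by the model. It cannot approximate the likelihood within a factor $\exp(d^c)$, where $c>0$ is an absolute constant. Nor can it produce a single plausible vector of values at the target sites, or a single plausible hitting scenario. We are not aware of an earlier lower bound of this kind for a max-stable model. The sites are specially designed, and the result does not cover the usual correlation functions in the plane.

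The proof uses the linearity of Opitz's representation in the Gaussian field. Where two spectral functions are nearly tied, the maximum reveals their coordinates as unordered pairs. Further sites reveal noisy linear combinations of the coordinates of one function. Deciding which value belongs to which function is then a system of subset sum equations.

A link between unordered linear measurements and subset sums appears in Andoni et al.\ (2017), who use it to solve noiseless instances. To show that our noisy instances are hard, we use the lossy-matrix argument of Peikert and Waters (2008), Goldwasser et al.\ (2010) and Micciancio and Peikert (2013). Lattice problems have also given lower bounds for learning Gaussian mixtures (Bruna et al., 2021) and for random number partitioning (Vafa and Vaikuntanathan, 2025). Gupta et al.\ (2024) prove hardness of posterior sampling by building a one-way function into the prior. In our setting the process is prescribed, so the hard instance has to arise from its own randomness.

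Section 2 recalls the models and the computational assumption. Section 3 contains the results and their proofs, and Section 4 discusses their scope.

Vectors are set in bold face, and their products and maxima are taken componentwise. Scalar products are written $\langle\cdot,\cdot\rangle$. The distance in the norm $\|\cdot\|_\infty$ from $\bv z\in\R^n$ to $q\Z^n$ is written $\|\bv z\|_{(q)}$. All limits refer to a size parameter $n$ that tends to infinity through the perfect squares. Inequalities are asserted for large $n$, and ``polynomial'' means polynomial in $n$.

\section{Extreme value theory and computational hardness}

\subsection{The spectral representation}

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process on $(0,\infty)$. Independently, let $W_1,W_2,\dots$ be iid centered Gaussian processes. For $\alpha\in(0,\infty]$ put
\begin{equation}\label{eq:Y}
Y(s)=\max_{i\ge1}\{\mu_i+\sigma_iW_i(s)\},\qquad
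(\mu_i,\sigma_i)=\begin{cases}(0,\Gamma_i^{-1/\alpha}),&\alpha<\infty,\\ (-\log\Gamma_i,1),&\alpha=\infty.\end{cases}
\end{equation}
We call $\mu_i+\sigma_iW_i$ the $i$th \emph{storm}, and write $Y^{(n)}$ for the maximum of the first $n$ storms.

Suppose that $W_i$ has unit variance and correlation function $\rho$. For $\alpha<\infty$ let $m_\alpha=\EE\max(W_1(s),0)^\alpha$. Then $m_\alpha^{-1/\alpha}Y$ is the extremal $t$ process with $\alpha$ degrees of freedom and $\alpha$-Fr\'echet margins (Opitz, 2013). The case $\alpha=1$ is the model of Schlather (2002). For $\alpha=\infty$, the process $\exp(Y-1/2)$ is the Brown--Resnick process with semivariogram $1-\rho$ (Kabluchko et al., 2009). These marginal transformations and their Jacobians are explicit, so we state all results for $Y$.

\subsection{Hitting scenarios and the likelihood}

For a finite list $S$ of sites, write $\bv Y_S=(Y(s))_{s\in S}$. Almost surely, each maximum is attained by exactly one storm. The hitting scenario $\Pi_S$ is the partition of $S$ according to that storm. If the Gaussian covariance matrix on $S$ is nonsingular, then $\bv Y_S$ has a density $f_S$. Writing the distribution function as $\exp(-M)$, we have
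\[
f_S(\bv y)=e^{-M(\bv y)}\sum_{\pi}\prod_{B\in\pi}\{-\partial_BM(\bv y)\},
\]
where $\pi$ runs over the partitions of $S$. The terms are proportional to the conditional probabilities of $\Pi_S=\pi$ (Dombry et al., 2013). Our proofs use only the existence of $f_S$.

\subsection{Learning with errors}

An \emph{efficient algorithm} is a randomized Turing machine that runs in polynomial time. It may read as many binary digits of its real inputs as time permits, and it may depend on $\alpha$ and $\rho$.

Let $q$ be a prime. A \emph{lossy matrix} is a random matrix
\[
A=BB'+E \pmod q,
\]
where $B\in\Z_q^{n\times\sqrt n}$ and $B'\in\Z_q^{\sqrt n\times m}$ are uniform, the entries of $E$ are $N(0,n)$ variables rounded to the nearest integer, and all entries are independent.

\begin{assumption}[LWE]\label{ass}
Fix an integer $K'\ge2$. Let $q$ be the least prime above $n^{K'}$ and let $m\le n^2$. For every efficient algorithm, the probabilities of accepting a lossy matrix and of accepting a uniform matrix in $\Z_q^{n\times m}$ differ by $n^{-\omega(1)}$.
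\end{assumption}

This follows from decisional LWE in dimension $\sqrt n$ with polynomial modulus, by replacing one column at a time. By Regev (2009, Theorem 1.1 and Section 4), an efficient solution of that problem gives an efficient quantum algorithm that approximates the shortest independent vectors problem in arbitrary lattices within a polynomial factor. We need the assumption for only one value of $K'$.

We describe our reductions with exact real random variables. In generating their instances, they take polynomially many comparisons, integer parts and digits of such variables. Outside an event of exponentially small probability, these variables have conditional densities bounded by $2^{n^{O(1)}}$. Polynomially many bits therefore reproduce all these operations, up to an exponentially small error probability. The final tests on the output of an algorithm leave room for rounding errors.

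\section{Main results}

We consider two kinds of correlation function.
\begin{itemize}
\item[(A)] The stationary correlation function on the real line
\[
\rho(h)=\exp\Big\{-\sum_{l\ge1}\sin^2\big(\pi 2^{-l^2}h\big)\Big\}.
\]
It is positive definite because each summand is a variogram.
\item[(B)] Any $\rho(\bv h)=\psi(\|\bv h\|_2)$ that is a correlation function in every dimension, with $\psi(t)=1-t^2/2+O(t^4)$ at zero and $\psi(t)=O(t^{-\beta})$ at infinity for some $\beta>0$. For a suitable range parameter, this includes the Gaussian and Cauchy correlations and the Mat\'ern correlations with smoothness greater than $2$.
\end{itemize}

\begin{theorem}[Hardness on typical data]\label{thm:main}
Suppose that Assumption \ref{ass} holds. Let $\alpha$ be a positive rational number or $\infty$, and let $\rho$ be as in (A) or (B). There is an efficient algorithm that, given $n$, generates a list $S$ of $d=d_n$ observation sites and a list $T$ of at most $d$ target sites, where $n\le d\le n^{O(1)}$. The sites are integers in case (A), and rational points in dimension $O(n\log n)$ in case (B). Their correlation matrix has all eigenvalues at least $d^{-2}$. If $Y$ is the process \eqref{eq:Y}, drawn independently of the sites, then the following statements hold.
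\begin{itemize}
\item[(i)] There is an absolute constant $c>0$ such that the output $\hat\ell$ of any efficient algorithm with input $(S,T,\bv Y_S)$ satisfies
\[
\PP\big(|\hat\ell-\log f_S(\bv Y_S)|\le d^{\,c}\big)\to0 .
\]
\item[(ii)] There is a set $\mathcal R\subset\R^T$, depending on $(S,T,\bv Y_S)$, with $\PP(\bv Y_T\in\mathcal R)\to1$, such that the output $\hat{\bv Y}$ of any efficient algorithm with this input satisfies
\[
\PP\big(\|\hat{\bv Y}-\bv w\|_\infty\le 1/d\ \text{ for some }\bv w\in\mathcal R\big)\to0 .
\]
\item[(iii)] There is a set $\mathcal P$ of partitions, depending on $(S,T,\bv Y_S)$, with $\PP(\Pi_S\in\mathcal P)\to1$, such that any efficient algorithm with this input returns an element of $\mathcal P$ with probability tending to $0$.
\end{itemize}
\end{theorem}

The probabilities refer to the sites, the data and the coins of the algorithm. By Markov's inequality, each algorithm fails on most data sets for most of the generated site configurations.

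\begin{corollary}[Conditional simulation]\label{cor}
In the setting of Theorem \ref{thm:main}, round target values down to multiples of $1/d$. For any efficient sampler, the total variation distance between its rounded output and the rounded vector $\bv Y_T$, both conditioned on $(S,T,\bv Y_S)$, tends to $1$ in probability. The same holds for samplers of the hitting scenario.
\end{corollary}

\begin{proof}
The rounded image of $\mathcal R$ has conditional probability tending to $1$ for $\bv Y_T$ and to $0$ for the sampler. For the hitting scenario, use $\mathcal P$.
\end{proof}

We first prove (i)--(iii) for a multivariate model with a simple covariance matrix. In Section \ref{sec:proc} we approximate that model by the processes.

\subsection{A multivariate block model}

Let $K$ be an absolute positive integer, to be fixed in the proof of Lemma \ref{lem:hide}. Let $q$ be the least prime above $n^{2K+4}$, and put
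\[
m=\lceil Kn\log n\rceil,\quad L=qn^7,\quad \tau=(n^5L)^{-7},\quad \delta=L\tau,\quad r=n^4\delta,\quad N=n/\tau .
\]
These numbers and their inverses are polynomially bounded, and $\tau\ll\delta\ll r\ll n^{-2}$. Let $C$ be an $n\times m$ matrix with independent entries, uniform on $\{0,L^{-2},2L^{-2},\dots,1-L^{-2}\}$.

Given $C$, the Gaussian vector $\bv W$ consists of $N$ iid blocks. Each block is built from independent standard normal variables $X$, $X'$ and $\bv G=(G_1,\dots,G_m)$, and one further such variable $\varepsilon$ for each site. Its components are
\[
\begin{array}{lll}
\text{pair sites } (j,\pm): & X\pm\delta G_j+\tau\varepsilon & (j\le m),\\[2pt]
\text{sum sites}: & X+rX'+\delta(C\bv G)_l+\tau\varepsilon & (l\le n),\\[2pt]
\text{noisy sites}: & X+rX'+\delta G_j+\delta\varepsilon & (j\le m),\\[2pt]
\text{target sites}: & X+rX'+\delta G_j+\tau\varepsilon & (j\le m).
\end{array}
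\]
The first three kinds form $S$, so $d=N(3m+n)$, and the last kind forms $T$. The \emph{block model} is \eqref{eq:Y} with iid copies of this vector, where $C$ is independent of the Poisson points and of the underlying normal variables.

\begin{lemma}[Truncation]\label{lem:trunc}
Consider \eqref{eq:Y} at polynomially many sites, with Gaussian variances in $[1,2]$. With probability tending to one, uniformly in the covariance matrix, every maximum is attained by one of the first $n$ storms.
\end{lemma}

\begin{proof}
Put $y_n=n^{-1/(2\alpha)}$ if $\alpha<\infty$, and $y_n=-\frac12\log n$ otherwise. The Fr\'echet or Gumbel margins give $\PP(Y(s)\le y_n)\le\exp(-c_\alpha\sqrt n)$ with $c_\alpha>0$. With probability tending to one, $\Gamma_i\ge i/2$ for all $i>n$. On this event, storm $i>n$ can exceed $y_n$ at $s$ only if $W_i(s)$ exceeds $(\sqrt i/2)^{1/\alpha}$ or $\log(\sqrt i/2)$, respectively. The sum over $i>n$ of these Gaussian tail probabilities is $n^{-\omega(1)}$. A union bound over the sites completes the proof.
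\end{proof}

\subsection{Two tied storms}

Let $I$ be the least index with $\sigma_I\le2\sigma_{I+1}$. Put $\sigma=\sigma_I$ and $\kappa=\sigma_{I+1}/\sigma\in[1/2,1]$. Within a block, we mark the variables of storm $i$ by the subscript $i$ and write $a_i=\mu_i+\sigma_iX_i$. The block is \emph{tied} if
\begin{itemize}
\item $a_I\in[3,4]$, $|a_{I+1}-a_I|\le\sigma\tau$, $X'_I\in[1,2]$ and $X'_{I+1}\le0$, and
\item every other storm $i\le n$ has $a_i+\sigma_i\le1$, and its variables $X'$, $G_j$ and $\varepsilon$ in this block are at most $n$ in absolute value.
\end{itemize}
We say that \emph{selection succeeds} if $I<n$, $1/n\le\sigma\le n$ and some block is tied. We then let $k^*$ be the first tied block. These definitions involve only the first $n$ storms, and they do not involve $C$.

\begin{lemma}\label{lem:select}
Selection succeeds with probability tending to one.
\end{lemma}

\begin{proof}
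Condition on $(\Gamma_i)$. Almost surely $\Gamma_i/i\to1$, so $I$ is finite and the conditions on $I$ and $\sigma$ hold for large $n$. The first requirement for a tie has probability at least a constant times $\tau$. The inequalities $a_i+\sigma_i\le1$ hold with probability at least $\prod_{i\ge1}\Phi((1-\mu_i)/\sigma_i-1)$, where $\Phi$ is the standard normal distribution function. This product is positive because $(1-\mu_i)/\sigma_i$ equals $\Gamma_i^{1/\alpha}$ or $1+\log\Gamma_i$. The bounds by $n$ hold with probability tending to one.

These three events are independent, and so are the blocks. Hence the conditional probability of having no tied block is at most $\exp(-c'N\tau)=\exp(-c'n)$, where $c'>0$ depends on $(\Gamma_i)$. Dominated convergence gives the claim.
\end{proof}

Suppose that selection succeeds. We call the variables $\bv G$ and $\varepsilon$ of storms $I$ and $I+1$ in block $k^*$ \emph{inner}. All other variables of the first $n$ storms, including $\Gamma_1,\dots,\Gamma_n$, are \emph{outer}. Given the outer variables, the inner ones are iid standard normal. In block $k^*$ put
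\[
a=a_I,\quad b=a+\sigma rX'_I,\quad \theta=\frac{a_{I+1}-a}{\sigma\tau}\in[-1,1],\quad \bv P=\bv G_I,\quad \bv Q=\kappa\bv G_{I+1}.
\]
Let $\varepsilon_j^\pm$ and $\varepsilon_j'^\pm$ be the noise variables of storms $I$ and $I+1$ at the pair sites. Let $\bv\zeta$, $\bv\xi$ and $\bv\eta$ be those of storm $I$ at the sum, noisy and target sites. Define
\begin{equation}\label{eq:uv}
\begin{aligned}
u_j&=\max\{P_j+\varepsilon_j^+/L,\ Q_j+(\theta+\kappa\varepsilon_j'^+)/L\}, &\qquad \bv t&=LC\bv P+\bv\zeta,\\
v_j&=\min\{P_j-\varepsilon_j^-/L,\ Q_j-(\theta+\kappa\varepsilon_j'^-)/L\}, & \bv y&=\bv P+\bv\xi .
\end{aligned}
\end{equation}
Put $\bv D=\bv u-\bv v$. The \emph{secret} $\bv x\in\{0,1\}^m$ is given by $x_j=1$ if $P_j>Q_j$, and $x_j=0$ otherwise.

Let $F_0$ be the event that selection succeeds and $n^{-3}\le D_j\le3n$ for all $j$. Let $F\subset F_0$ be the event that, in addition, all inner variables are at most $n$ in absolute value. Under this last condition, $u_j$ and $v_j$ are within $2n/L$ of $\max(P_j,Q_j)$ and $\min(P_j,Q_j)$. Since $P_j-Q_j$ has a bounded density and $mn^{-3}\to0$, we have $\PP(F)\to1$. On $F$,
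\begin{equation}\label{eq:P}
\|\bv P-(\bv v+\bv x\bv D)\|_\infty\le2n/L .
\end{equation}

On $F$, storm $I$ exceeds $2$ throughout block $k^*$, while the storms $i\le n$ other than $I$ and $I+1$ are at most $1$ there. Storm $I$ also exceeds storm $I+1$ at the sum, noisy and target sites, because $r>\tau+2\delta(mn+n)$. For every $C$, the values of $Y^{(n)}$ in block $k^*$ are therefore
\begin{equation}\label{eq:read}
\underbrace{a+\sigma\delta\bv u,\quad a-\sigma\delta\bv v}_{\text{pair}},\qquad
\underbrace{b+\sigma\tau\bv t}_{\text{sum}},\qquad
\underbrace{b+\sigma\delta\bv y}_{\text{noisy}},\qquad
\underbrace{b+\sigma\delta\bv P+\sigma\tau\bv\eta}_{\text{target}} .
\end{equation}
Moreover $|P_j-Q_j|>4n/L$ on $F$. Thus $x_j=1$ exactly when the site $(j,+)$ and the first sum site are attained by the same storm.

Finally, define
\begin{equation}\label{eq:A}
A_{lj}=\lfloor LC_{lj}D_j\rfloor \bmod q,\qquad \bv z=\bv t-LC\bv v .
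\end{equation}
By \eqref{eq:P}, we have $\|\bv z-LC(\bv x\bv D)\|_\infty\le2nm+n$ on $F$. Taking integer parts changes each coordinate of $LC(\bv x\bv D)$ by at most $m$. Hence, on $F$,
\begin{equation}\label{eq:z}
\|\bv z-A\bv x\|_{(q)}\le n^3,\qquad \|\bv z\|_\infty\le qn^{10}.
\end{equation}

We can plant a given matrix $A\in\Z_q^{n\times m}$ in the model by the following \emph{planted experiment}. Generate the Poisson points and normal variables of the first $n$ storms, and stop if $F_0$ fails. Otherwise draw the $C_{lj}$ independently, each uniformly among the grid values that satisfy \eqref{eq:A}. This takes polynomial time.

\begin{lemma}[Planting]\label{lem:plant}
In the block model, conditionally on the Poisson points and normal variables, and on $F_0$, the matrix \eqref{eq:A} takes each value with probability $(1+o(1))q^{-nm}$, uniformly. Consequently, the planted experiment is well defined. If its input is uniform, it gives each subevent of $F_0$ that depends on $C$ and the first $n$ storms the same probability as the block model, up to a factor $1+o(1)$.
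\end{lemma}

\begin{proof}
The $L^2$ possible values of $LC_{lj}D_j$ run through $[0,LD_j)$ in steps of $D_j/L$. Each residue corresponds to $LD_j/q+O(1)$ unit intervals, and each full interval contains $L/D_j+O(1)$ values. On $F_0$, each residue therefore has probability $q^{-1}(1+O(n^{-4}))$. There are $nm=o(n^4)$ independent entries, which proves the first claim. The second follows because the conditional law of $C$ given $A$ and the storm variables is the same in both constructions.
\end{proof}

\subsection{Information about the secret}

In the block model, the data determine the secret up to polynomially many choices of block and nuisance parameters. The functions in the next lemma need not be efficiently computable.

\begin{lemma}[Identification]\label{lem:list}
There is a set of $J\le n^{O(1)}$ indices $\iota$, each with a block $k(\iota)$ and a number $\hat\sigma_\iota>0$, and there are vectors $\bv x_\iota\in\{0,1\}^m$ and $\bv p_\iota\in\R^m$ that depend only on $C$ and on the values of $Y$ at the pair and sum sites, with the following property. In the block model there is an event $\mathcal G\subset F$ with $\PP(\mathcal G)\to1$ on which all maxima are attained by the first $n$ storms and a random index $\iota^*$ satisfies
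\[
k(\iota^*)=k^*,\quad \bv x_{\iota^*}=\bv x,\quad |\hat\sigma_{\iota^*}/\sigma-1|\le L^{-2},\quad \|\bv p_{\iota^*}-b-\sigma\delta\bv P\|_\infty\le3n\sigma\tau .
\]
\end{lemma}

\begin{proof}
If $A$ is uniform and $\bv w\in\{0,\pm1\}^m$ is nonzero, then $A\bv w$ is uniform. The probability that $\|A\bv w\|_{(q)}\le n^3$ for some such $\bv w$ is thus at most $3^m(3n^3/q)^n\le(3/n)^n$. Let $\mathcal G$ be the event that $F$ holds, that no such $\bv w$ exists for the matrix \eqref{eq:A}, and that all maxima are attained by the first $n$ storms. Lemmas \ref{lem:trunc} and \ref{lem:plant} give $\PP(\mathcal G)\to1$.

An index $\iota$ consists of a block and a point $(\hat a,\hat b,\hat\sigma)$ of a grid in $[3,4]\times[3,5]\times[1/n,n]$. Solve \eqref{eq:read} for $\bv u,\bv v,\bv t$, using the data of this block and these parameters. Call the results $\hat{\bv u},\hat{\bv v},\hat{\bv t}$, and put $\hat{\bv D}=\hat{\bv u}-\hat{\bv v}$. Let $\bv x_\iota$ minimize the residual
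\[
\|\hat{\bv t}-LC(\hat{\bv v}+\bv x'\hat{\bv D})\|_\infty\qquad(\bv x'\in\{0,1\}^m),
\]
and put $\hat\sigma_\iota=\hat\sigma$ and $\bv p_\iota=\hat b+\hat\sigma\delta(\hat{\bv v}+\bv x_\iota\hat{\bv D})$.

Let $\iota^*$ consist of $k^*$ and the grid point nearest to $(a,b,\sigma)$. On $\mathcal G$, the solutions in block $k^*$ are Lipschitz in the three parameters, with a polynomial constant. An inverse polynomial mesh therefore makes the errors in $\hat{\bv u}$, $\hat{\bv v}$, $\hat{\bv t}$, $\hat\sigma/\sigma$ and $\hat b/(\sigma\delta)$ at most $L^{-2}$. Every residual is then within $1$ of its value at the true parameters. That value is at most $2nm+n$ for $\bv x'=\bv x$, and hence at most $2nm+n+2$ for $\bv x'=\bv x_{\iota^*}$. It follows that
\[
\|A(\bv x-\bv x_{\iota^*})\|_{(q)}\le4nm+2n+2+m\le n^3,
\]
so $\bv x_{\iota^*}=\bv x$. The bound on $\bv p_{\iota^*}$ follows from \eqref{eq:P}.
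\end{proof}

When a lossy matrix is planted, the data no longer determine the secret. We need this even if the noisy sites are read twice. Let $\tilde{\bv\xi}$ be an independent copy of $\bv\xi$, and put
\[
\tilde{\bv y}=\bv P+\tilde{\bv\xi},\qquad \bar{\bv y}=(\bv y+\tilde{\bv y})/2,\qquad \bv h=\bv y-\tilde{\bv y}.
\]
Let $\mathcal V$ consist of $B,B',E,C$, the outer variables and $\bv u,\bv v,\bar{\bv y}$. The vector $\bv h=\bv\xi-\tilde{\bv\xi}$ has iid $N(0,2)$ coordinates and is independent of $(\mathcal V,\bv z,\bv x)$.

\begin{lemma}[Hiding]\label{lem:hide}
Run the planted experiment with a lossy matrix. Let $\hat{\bv x}$ and $g$ be arbitrary measurable functions of $(\mathcal V,\bv z,\bv h)$ and of independent coins. Then
\[
\PP(F,\ \hat{\bv x}=\bv x)\le e^{-n/4}\qquad\text{and}\qquad
\PP\big(F,\ |g-\langle\bv h,\bv x\bv D\rangle|\le4n^{1/8}\big)\to0 .
\]
\end{lemma}

\begin{proof}
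\emph{Guessing from $\mathcal V$.} Given the outer variables, the vectors $(x_j,u_j,v_j,\bar y_j)$ are iid. With probability at least $1/2$, the four terms divided by $L$ in the formulas \eqref{eq:uv} for $u_j$ and $v_j$ are at most $1/4$ in absolute value. Condition on such values. If the first entry of the maximum lies in $[1,2]$ and the second entry of the minimum lies in $[-2,-1]$, then these entries equal $u_j$ and $v_j$, and $x_j=1$. Exchanging the roles of $P_j$ and $Q_j$ gives $x_j=0$.

The variables $P_j$, $Q_j$ and $\bar y_j-P_j$ are independent and centered normal, with variances in $[1/4,1]$. So on the unit cube $[1,2]\times[-2,-1]\times[0,1]$, the subdensities of $(u_j,v_j,\bar y_j)$ on $\{x_j=0\}$ and on $\{x_j=1\}$ both exceed an absolute constant $c_0>0$. Any guess of $x_j$ from these three values is then wrong with probability at least $c_0$. We fix $K=\lceil15/c_0\rceil$.

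The matrices $B,B',E$ are independent of the storm variables, and $C$ is drawn using only $A$ and $\bv D$. The conditional law of $\bv x$ given $\mathcal V$ is therefore the product of the laws of $x_j$ given $(u_j,v_j,\bar y_j)$ and the outer variables. Hence
\begin{equation}\label{eq:guess}
\EE\big[1_{F_0}\max_{\bv x'}\PP(\bv x=\bv x'\mid\mathcal V)\big]\le(1-c_0)^m\le n^{-15n}.
\end{equation}

\emph{Adding $\bv z$.} Consider the set
\[
\mathcal Z=\big\{\bv z'\in[-qn^{10},qn^{10}]^n:\ \|\bv z'-B\bv w\|_{(q)}\le2n^3\text{ for some }\bv w\in\Z_q^{\sqrt n}\big\}.
\]
Its volume is at most $q^{\sqrt n}(8n^{13})^n\le n^{14n}$. Put $\mathcal E=F_0\cap\{\bv z\in\mathcal Z\}$. If $F$ holds and all $|E_{lj}|\le n$, then \eqref{eq:z} and $A\bv x\equiv B(B'\bv x)+E\bv x$ show that $\bv z\in\mathcal Z$. Thus $\PP(F\setminus\mathcal E)\le2nme^{-n/2}$.

Because of the independent term $\bv\zeta$, the conditional density of $\bv z$ given $(\mathcal V,\bv x,\bv h)$ and the coins is at most $1$. With \eqref{eq:guess} we get
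\begin{equation}\label{eq:hide}
\PP(\mathcal E,\ \hat{\bv x}=\bv x)\le\EE\Big[1_{F_0}\int_{\mathcal Z}1\{\hat{\bv x}(\mathcal V,\bv z',\bv h)=\bv x\}\,d\bv z'\Big]\le n^{14n}n^{-15n}=n^{-n}.
\end{equation}
This proves the first claim.

\emph{The scalar product.} Each $D_j$ is below $n^{-1/8}$ with probability $O(n^{-1/8})$. Let $\mathcal E'\subset\mathcal E$ be the event that at most $mn^{-1/16}$ of them are. Markov's inequality gives $\PP(\mathcal E\setminus\mathcal E')\to0$. The event $\mathcal E'$ is determined by $(\mathcal V,\bv z)$.

Draw $\bv x'$ from the conditional law of $\bv x$ given $(\mathcal V,\bv z)$, using fresh randomness. Given $(\mathcal V,\bv z,\bv h)$ and the coins of $g$, the vectors $\bv x$ and $\bv x'$ are iid. By Jensen's inequality, and since $\bv h$ is independent of $(\mathcal V,\bv z,\bv x,\bv x')$,
\begin{align*}
\PP\big(\mathcal E',\,|g-\langle\bv h,\bv x\bv D\rangle|\le4n^{1/8}\big)^2
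&\le\PP\big(\mathcal E',\,|\langle\bv h,(\bv x-\bv x')\bv D\rangle|\le8n^{1/8}\big)\\
&\le\PP\big(\mathcal E',\,\|(\bv x-\bv x')\bv D\|_2\le n^{1/4}\big)+O(n^{-1/8}).
\end{align*}
On the last event, $\bv x$ and $\bv x'$ differ in at most $mn^{-1/16}+n^{3/4}$ coordinates. A Hamming ball of this radius has $e^{o(n)}$ points. Apply \eqref{eq:hide} to a uniform point of the ball around $\bv x'$. This bounds the last probability by $e^{o(n)}n^{-n}$.
\end{proof}

\subsection{Hardness in the block model}

\begin{theorem}[Multivariate version]\label{thm:block}
Under Assumption \ref{ass}, and for $\alpha$ rational or infinite, statements (i)--(iii) of Theorem \ref{thm:main} hold in the block model, with input $(C,\bv Y_S)$ and with $n^{1/8}$ in place of $d^{\,c}$.
\end{theorem}

\begin{proof}
In each case we turn a successful algorithm into a test that distinguishes uniform from lossy matrices. The test runs the planted experiment, so it knows all the variables of the first $n$ storms. It gives $(C,\bv Y^{(n)}_S)$ to the algorithm. By \eqref{eq:read}, this input agrees on $F$ with a function of $(\mathcal V,\bv z,\bv h)$.

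\emph{Statement (ii).} In the block model put $\pi_\iota=\PP(\mathcal G,\ \iota^*=\iota\mid C,\bv Y_S)$. Call $\iota$ \emph{heavy} if $\pi_\iota\ge1/(nJ)$. The probability that $\mathcal G$ holds and $\iota^*$ is not heavy is at most $1/n$. For $\bv w\in\R^T$, let $\bv w_k$ be its part in block $k$, and define
\[
\mathcal R=\{\bv w:\ \|\bv w_{k(\iota)}-\bv p_\iota\|_\infty\le4n^2\tau\text{ for some heavy }\iota\}.
\]
Lemma \ref{lem:list} and \eqref{eq:read} give $\PP(\bv Y_T\in\mathcal R)\to1$.

Suppose that an algorithm comes within $1/d\le\tau$ of $\mathcal R$ with probability at least $\gamma>0$, for infinitely many $n$. When it does, let $\iota$ be the first heavy index with $\|\hat{\bv Y}_{k(\iota)}-\bv p_\iota\|_\infty\le5n^2\tau$. This index depends only on the input and the coins. Given these, the event $\{\mathcal G,\ \iota^*=\iota\}$ has probability at least $1/(nJ)$. Hence
\[
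\PP\big(\mathcal G,\ \|\hat{\bv Y}_{k^*}-\bv p_{\iota^*}\|_\infty\le5n^2\tau\big)\ge\gamma/(nJ).
\]
On this event, $(\hat{\bv Y}_{k^*}-b)/(\sigma\delta)$ is within $6n^3/L<n^{-3}/4$ of $\bv v+\bv x\bv D$ in each coordinate. Put $\hat x_j=1$ if its $j$th coordinate is closer to $u_j$ than to $v_j$, and $\hat x_j=0$ otherwise. Then $\hat{\bv x}=\bv x$.

The test accepts if $F$ holds and $\hat{\bv x}=\bv x$. Since $Y=Y^{(n)}$ on $\mathcal G$, Lemma \ref{lem:plant} shows that it accepts a uniform matrix with probability at least $\gamma/(2nJ)$. By Lemma \ref{lem:hide}, it accepts a lossy matrix with probability at most $e^{-n/4}$. This contradicts Assumption \ref{ass}.

\emph{Statement (iii).} A partition of $S$ defines a binary vector in each block: its $j$th entry is $1$ if $(j,+)$ is grouped with the first sum site. Let $\mathcal P$ consist of the partitions whose vector in block $k(\iota)$ is $\bv x_\iota$ for some heavy $\iota$. On $\mathcal G$, the vector of $\Pi_S$ in block $k^*$ is $\bv x$, so $\PP(\Pi_S\in\mathcal P)\to1$. Now repeat the preceding argument, with $\hat{\bv x}$ the vector of the returned partition in block $k^*$.

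\emph{Statement (i).} We first find how the log-likelihood depends on $\bv\xi$. Let $\bv U_k$ be the values of $Y$ at the noisy sites of block $k$, and let $\bv U_{-k}$ be the rest of $\bv Y_S$. Given $C$, factor the density as $f_S=f_{-k}(\bv U_{-k})f_k(\bv U_k\mid\bv U_{-k})$. Put
\[
\lambda=-m\log(\sqrt{2\pi}\,\sigma\delta)-\|\bv\xi\|_2^2/2 .
\]
We claim that, with probability tending to one,
\begin{equation}\label{eq:loglik}
\log f_S(\bv Y_S)=\log f_{-k^*}(\bv U_{-k^*})+\lambda+O(\log n).
\end{equation}

For the upper bound, condition on all variables except $\bv\xi$. This fixes $k^*$ and $\bv U_{-k^*}$. The vector $\bv U^\circ=b+\sigma\delta(\bv P+\bv\xi)$ is then Gaussian, and its density at the realized point is $e^\lambda$. So $e^{-\lambda}f_{k^*}(\bv U^\circ\mid\bv U_{-k^*})$ has conditional mean $1$, and exceeds $n$ with probability at most $1/n$. On $\mathcal G$ we have $\bv U^\circ=\bv U_{k^*}$.

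For the lower bound, let $\varphi_\iota$ be the Gaussian density with mean $\bv p_\iota$ and independent coordinates of variance $\hat\sigma_\iota^2\delta^2$. With $k=k(\iota)$, this density is determined by $(C,\bv U_{-k})$. Hence $\varphi_\iota(\bv U_k)/f_k(\bv U_k\mid\bv U_{-k})$ has mean at most $1$. With probability at least $1-1/n$, all $J$ of these ratios are at most $nJ$. On $\mathcal G$, Lemma \ref{lem:list} gives
\[
\log\varphi_{\iota^*}(\bv U_{k^*})=\lambda+O(mn^2/L)=\lambda+o(1).
\]
This proves \eqref{eq:loglik}.

Suppose now that an algorithm has error at most $n^{1/8}$ with probability at least $\gamma>0$, for infinitely many $n$. Form a second data set by replacing $\bv\xi$ with $\tilde{\bv\xi}$. Run the algorithm on both data sets with independent coins, and call the outputs $\hat\ell$ and $\tilde\ell$. Given all remaining variables, the two runs are iid. By Jensen's inequality, both succeed with probability at least $\gamma^2-o(1)$.

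The two data sets share $k^*$, $\sigma$ and $\bv U_{-k^*}$, and \eqref{eq:loglik} applies to each. Furthermore,
\[
\tfrac12\big(\|\tilde{\bv\xi}\|_2^2-\|\bv\xi\|_2^2\big)=\langle\bv h,\bv P-\bar{\bv y}\rangle .
\]
Put $g=\hat\ell-\tilde\ell+\langle\bv h,\bar{\bv y}-\bv v\rangle$. By \eqref{eq:P}, with probability at least $\gamma^2-o(1)$,
\[
|g-\langle\bv h,\bv x\bv D\rangle|\le2n^{1/8}+O(\log n).
\]

The test computes $g$ from the two truncated data sets. It accepts if $F$ holds, $\|\tilde{\bv\xi}\|_\infty\le n$ and $|g-\langle\bv h,\bv x\bv D\rangle|\le3n^{1/8}$. By Lemmas \ref{lem:trunc} and \ref{lem:plant}, it accepts a uniform matrix with probability at least $\gamma^2-o(1)$. Under the first two acceptance conditions, both inputs agree with functions of $(\mathcal V,\bv z,\bv h)$. Lemma \ref{lem:hide} therefore shows that the test accepts a lossy matrix with probability $o(1)$. This again contradicts Assumption \ref{ass}.
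\end{proof}

\subsection{From the block model to processes}\label{sec:proc}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Within a block, the Gaussian component at site $s$ is $X$ plus a linear form in the other $p=5m+n+1$ normal variables. Let $\bv w_s\in\R^p$ be its coefficient vector, so that $\|\bv w_s\|_2\le2r$. We will choose sites whose correlations satisfy
\begin{equation}\label{eq:embed}
\begin{aligned}
\big|\rho_{ss'}-1+\tfrac12\|\bv w_s-\bv w_{s'}\|_2^2\big|&\le r^3&&\text{within a block},\\
|\rho_{ss'}|&\le2^{-n}&&\text{between blocks}.
\end{aligned}
\end{equation}

\emph{Sites in case (B).} Place site $s$ of block $k$ at $(\bv w_s,k2^{n^2})\in\R^{p+1}$. The two conditions on $\psi$ give \eqref{eq:embed}.

\emph{Sites in case (A).} Take numbers $\phi_l\in2^{-n}\Z\cap[-\frac12,\frac12]$ that vanish unless $n<l\le n+p+nN$. Then $H=\sum_l\phi_l2^{l^2}$ is an integer with polynomially many digits. In $2^{-l^2}H$, the terms with index above $l$ are integers. The terms with index below $l$ vanish if $l\le n$, and otherwise their sum is at most $2^{1-2l}$ in absolute value. For two such integers we therefore have
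\[
-\log\rho(H-H')=\sum_l\sin^2\big(\pi(\phi_l-\phi'_l)\big)+O(4^{-n}).
\]
For site $s$ of block $k$, let $(\phi_{n+1},\dots,\phi_{n+p})$ approximate $\bv w_s/(\pi\sqrt2)$ to within $2^{-n}$ in each coordinate. Divide the remaining $nN$ indices into $N$ groups of size $n$. Set $\phi_l=\frac12$ on group $k$ and $\phi_l=0$ on the other groups. Within a block the right side is $\frac12\|\bv w_s-\bv w_{s'}\|_2^2+O(r^4)$. Between blocks it is at least $2n-o(1)$. This gives \eqref{eq:embed}.

In both cases the list of sites is efficiently computable from $C$. It also determines $C$, whose entries lie on a grid of inverse polynomial mesh.

\emph{Comparison of the Gaussian laws.} Fix $C$. Let $\Sigma$ be the covariance matrix of the block model, $\Sigma_0$ that of one block, and $\Sigma'$ the correlation matrix of the chosen sites. We have $\Sigma_0\succeq\bv1\bv1^T+\tau^2\mathrm{Id}$, and hence $\|\Sigma_0^{-1/2}\bv1\|_2\le1$. On a block,
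\[
\Sigma'-\Sigma=-\tfrac12(\bv\omega\bv1^T+\bv1\bv\omega^T)+R,\qquad \omega_s=\|\bv w_s\|_2^2\le4r^2,\quad |R_{ss'}|\le r^3 .
\]
A block has at most $n^2$ sites. Each diagonal block of $\Delta=\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ thus has Frobenius norm at most
\[
4nr^2/\tau+n^2r^3/\tau^2\le2n^2(n^4L)^3\tau .
\]
The other entries of $\Delta$ are exponentially small. By the choice of $N$ and $\tau$,
\[
n\|\Delta\|_{\mathrm F}^2\le4(n^5L)^6\tau+o(1)\to0 .
\]
In particular $\Sigma'\succeq\Sigma/2$. Its eigenvalues are therefore at least $\tau^2/2\ge d^{-2}$.

The Kullback--Leibler divergence of $N(\bv0,\Sigma')$ from $N(\bv0,\Sigma)$ is $\frac12\sum\{e-\log(1+e)\}\le\|\Delta\|_{\mathrm F}^2$, where $e$ runs over the eigenvalues of $\Delta$. By Pinsker's inequality, the first $n$ Gaussian vectors in the two models can be coupled to agree with probability $1-o(1)$. Use the same Poisson points in both models. By Lemma \ref{lem:trunc}, the triples $(\bv Y_S,\bv Y_T,\Pi_S)$ then agree with probability $1-o(1)$, uniformly in $C$.

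\emph{Conclusion.} Statements (ii) and (iii) now follow from Theorem \ref{thm:block}, with the same sets $\mathcal R$ and $\mathcal P$. For (i), let $f$ and $f'$ be the densities of $\bv Y_S$ in the block model and for the process. Where $|\log(f'/f)|>1$ we have $f\le2|f-f'|$, so this event has probability $o(1)$ under $f$. An estimate of $\log f'$ with error $d^{\,c}$ thus estimates $\log f$ with error $d^{\,c}+1$, outside an event of probability $o(1)$. Since $d$ is bounded by an absolute power of $n$, there is an absolute $c>0$ with $d^{\,c}+1\le n^{1/8}$. Theorem \ref{thm:block} completes the proof.
\end{proof}

\section{Discussion}

Under Assumption \ref{ass}, unconditional and conditional simulation of extremal $t$ processes have different complexities. The first is possible in expected polynomial time at all sites. The second, at the sites constructed here, is out of reach even approximately and for most data. The gap occurs at every rational degree of freedom, and replacing the model by its Brown--Resnick counterpart does not remove it.

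The lower bounds do not depend on the method. Consider any Markov chain on partitions whose starting point and transitions are computed efficiently. By Corollary \ref{cor}, after polynomially many steps it is still at total variation distance $1-o(1)$ from the conditional law of the hitting scenario. Importance sampling, variational approximations and neural approximations trained in polynomial time are covered in the same way. A guarantee for any of these methods must therefore restrict the sites or the correlation function. A polynomial bound on the condition number is not enough.

The proof also locates the missing information. The secret $\bv x$ can be read directly from the hitting scenario. Recording the occurrence times of maxima, as in Stephenson and Tawn (2005), therefore supplies information that can be computationally inaccessible from the maxima alone.

The results are asymptotic, and we have not tried to optimize the exponents. They concern the value of the likelihood and the joint conditional law. They do not exclude good parameter estimates or good predictions at most individual sites. The construction needs many nearly independent directions of small variation near one point. The correlation function (A) provides them through its widely separated frequencies, and the functions (B) through the growing dimension. Whether typical data can be hard for a Mat\'ern correlation in the plane remains open.

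\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Andersson, P., Engberg, A., 2022. Variational inference for max-stable processes. arXiv:2212.07210.
\item Andoni, A., Hsu, D., Shi, K., Sun, X., 2017. Correspondence retrieval. Proc.\ COLT.
\item Bruna, J., Regev, O., Song, M.J., Tang, Y., 2021. Continuous LWE. Proc.\ STOC.
\item Castruccio, S., Huser, R., Genton, M.G., 2016. High-order composite likelihood inference for max-stable distributions and processes. J.\ Comput.\ Graph.\ Statist.\ 25.
\item Davison, A.C., Padoan, S.A., Ribatet, M., 2012. Statistical modeling of spatial extremes. Statist.\ Sci.\ 27.
\item Dombry, C., Engelke, S., Oesting, M., 2016. Exact simulation of max-stable processes. Biometrika 103.
\item Dombry, C., Engelke, S., Oesting, M., 2017. Bayesian inference for multivariate extreme value distributions. Electron.\ J.\ Stat.\ 11.
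\item Dombry, C., \'Eyi-Minko, F., Ribatet, M., 2013. Conditional simulation of max-stable processes. Biometrika 100.
\item Goldwasser, S., Kalai, Y.T., Peikert, C., Vaikuntanathan, V., 2010. Robustness of the learning with errors assumption. Proc.\ Innovations in Computer Science.
\item Gupta, S., Jalal, A., Parulekar, A., Price, E., Xun, Z., 2024. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.
\item Huser, R., Dombry, C., Ribatet, M., Genton, M.G., 2019. Full likelihood inference for max-stable data. Stat 8.
\item Kabluchko, Z., Schlather, M., de Haan, L., 2009. Stationary max-stable fields associated to negative definite functions. Ann.\ Probab.\ 37.
\item Micciancio, D., Peikert, C., 2013. Hardness of SIS and LWE with small parameters. Proc.\ CRYPTO.
\item Opitz, T., 2013. Extremal $t$ processes: Elliptical domain of attraction and a spectral representation. J.\ Multivariate Anal.\ 122.
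\item Peikert, C., Waters, B., 2008. Lossy trapdoor functions and their applications. Proc.\ STOC.
\item Regev, O., 2009. On lattices, learning with errors, random linear codes, and cryptography. J.\ ACM 56.
\item Schlather, M., 2002. Models for stationary max-stable random fields. Extremes 5.
\item Stephenson, A., Tawn, J., 2005. Exploiting occurrence times in likelihood inference for componentwise maxima. Biometrika 92.
\item Vafa, N., Vaikuntanathan, V., 2025. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.
\item Wang, Y., Stoev, S.A., 2011. Conditional sampling for spectrally discrete max-stable random fields. Adv.\ Appl.\ Probab.\ 43.
\end{list}}

\end{document}
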